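# Assessing the Boltzmann Posterior with a Different Loss: Sharp Risk Bounds in the PAC-Bayes Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boltzmann posterior is often built from one loss and assessed with another. Oneto, Ridella and Anguita obtained a weaker risk bound in this case than when the two losses coincide. We ask whether a different loss really can overfit more, and show that it cannot. For any two $[0,1]$-valued losses, $n$ samples and inverse temperature $\gamma$, the odds of the true risk exceed those of the empirical risk by at most the factor $e^{\gamma/n}$. This holds with high probability, after adding a term of order $\sqrt{(1+\gamma/n)\ln(n)/n}$ to the empirical risk. The factor is optimal, and the bound extends to every learning rule of bounded range. For any finite family of losses, we then determine which vectors of empirical and true risks can occur, up to a vanishing error.

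## 1 Introduction

The Gibbs Classifier (GC) predicts with a function drawn from a posterior distribution, and the PAC-Bayes framework bounds its risk through the Kullback-Leibler Divergence (KLD) between that posterior and a prior [2]. For the Boltzmann posterior, Catoni's distribution dependent prior allows the KLD to be bounded in terms of the temperature and the sample size [3, 4]. In applications the posterior is commonly defined by a surrogate loss, while the quantity to be certified is the classification error [5].

Oneto, Ridella and Anguita [1] single out this issue. They prove one bound that is valid for any assessment loss, and a better one that requires it to equal the training loss. It is natural to ask whether this difference belongs to the posterior or only to the proofs. More generally, what does training with one loss imply about the empirical and true values of all the others?

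In this paper we answer both questions. Section 2 recalls the available bounds. In Section 3 we prove a bound for an arbitrary assessment loss whose leading term is optimal at every temperature and every value of the empirical risk. In Section 4 we characterise the achievable risks of several losses at once, and deduce that coinciding losses are the worst case. Section 5 compares the bounds and states what remains open.

## 2 State-of-the-art Bounds

Let $\mathcal D_n=\{Z_1,\dots,Z_n\}$ be drawn i.i.d. from a distribution $\mu$ on $\mathcal Z$, and let $\mathcal F$ be a set of functions with a reference distribution $P_0$. A loss is a map $h:\mathcal F\times\mathcal Z\to[0,1]$, and all maps are assumed measurable. The risk is $L^h(f)=\mathbb E_Z h(f,Z)$ and the empirical risk is $\widehat L^h(f)=\frac1n\sum_i h(f,Z_i)$. We write $\rho[\cdot]$ for the average under a distribution $\rho$, so that the GC has risks $L^h(G_Q)=Q[L^h]$ and $\widehat L^h(G_Q)=Q[\widehat L^h]$. The binary KLD is denoted by $\mathtt{kl}$.

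Given a training loss $\ell$ and $\gamma\ge0$, the prior $P$ and the posterior $Q$ have $P_0$-densities proportional to $e^{-\gamma L^\ell}$ and $e^{-\gamma\widehat L^\ell}$. Throughout, $\beta=\gamma/n$. We recall two results for comparison, the first in its limiting form.

**Theorem 1 ([1]).** *Fix $\beta$ and $\delta$, and let $n\to\infty$. For any loss $h$, with probability at least $1-\delta$,*
$$\mathtt{kl}[\widehat L^h(G_Q)\|L^h(G_Q)]\le\beta^2/2+o(1).$$
*If $h=\ell$, the right-hand side can be replaced by $\beta|L^h(G_Q)-\widehat L^h(G_Q)|+o(1)$.*

**Theorem 2 ([7]).** *For any loss $h$, with probability at least $1-\delta$ over $\mathcal D_n$ and $f\sim Q$, we have $L^h(f)-\widehat L^h(f)\le\beta+\sqrt{\ln(1/\delta)/2n}$.*

Related bounds appear in [6]. Those of [8] use the empirical risks at all higher temperatures, and so draw on different information.

Another approach uses differential privacy [9, 10, 11, 12]. At fixed $\beta$, the posterior is $\beta$-private under insertion of a sample and $2\beta$-private under replacement. To first order, privacy alone can give no more than
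$$\widehat L^h\ge e^{-\beta}L^h,\qquad 1-\widehat L^h\le e^{\beta}(1-L^h).\tag{1}$$
Indeed, on a large finite $\mathcal Z$, randomised response applied to the indicators of $z\in\mathcal D_n$ attains every pair $\widehat L^h\le L^h$ that satisfies Eq. (1). This allows a gap of $\tanh(\beta/2)$.

The posterior has a stronger property, called bounded range in [13]. A *rule* assigns a distribution $Q_S$ to each finite unordered sample $S$. We say that it has *range $\beta$* if, for all $S$ and $z$,
$$\frac{dQ_{S+z}}{dQ_S}=\frac{k}{Q_S[k]}\quad\text{for some }k=k_{S,z}:\mathcal F\to[e^{-\beta},1].$$
The Boltzmann rule $Q_S\propto e^{-\beta\sum_{z\in S}\ell(\cdot,z)}P_0$ has range $\beta$, with $k=e^{-\beta\ell(\cdot,z)}$. Conditioning a rule on a fixed non-null subset of $\mathcal F$ preserves the property, with the same $k$.

More is known in expectation. For $h=\ell$, see [14, 15]. For any $h$, bounded range gives $\mathtt{KL}[Q_{S+z}\|Q_S]\le\beta^2/8$, and then [16, 17] bound the expected gap by $\beta/4$. Now define the convex increasing function
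$$\phi_\beta(p)=\frac{e^{-\beta}p}{1-p+e^{-\beta}p},$$
which divides the odds of $p$ by $e^\beta$. A single update satisfies $Q_{S+z}[h(\cdot,z)]\ge\phi_\beta(Q_S[h(\cdot,z)])$. However, this only relates the expected empirical risk with $n$ samples to the expected risk with $n-1$ samples.

At equal sample sizes that relation can fail. Let $\mathcal F=\{f_0,f_1\}$, $\mathcal Z=\{z_0,z_1\}$ and $\ell(f_i,z_j)=\mathbb 1\{i=j\}$, and let $h$ be the indicator of $(f_1,z_1)$. Replacing a copy of $z_0$ by $z_1$ multiplies the posterior odds of $f_1$ by $e^{-2\beta}$. Hence, as $P_0(f_1)$ and $\mu(z_1)$ tend to zero, $\mathbb E\widehat L^h(G_Q)/\mathbb EL^h(G_Q)\to e^{-2\beta}$ for every $n$.

## 3 Sharpening the Risk Bound for an Arbitrary Loss

We now show that, despite this example, the factor $e^\beta$ is correct with high probability, up to a small remainder.

**Theorem 3.** *Let $Q=Q_{\mathcal D_n}$ be given by a rule of range $\beta$, for instance the Boltzmann posterior of any training loss. Let $h$ be any loss, $n\ge3$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
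$$\phi_\beta\big(L^h(G_Q)\big)\le\widehat L^h(G_Q)+11\sqrt{\frac{(2+\beta)\ln(n/\delta)}{n}}.\tag{2}$$
*The same inequality holds for $L^h(f)$ and $\widehat L^h(f)$, with probability at least $1-\delta$ over $\mathcal D_n$ and $f\sim Q$.*

Since $\max_p\{p-\phi_\beta(p)\}=\tanh(\beta/4)$, the gap is at most $\tanh(\gamma/4n)$ plus the remainder.

The proof uses two lemmas. The first says that the slack in the single update inequality controls both the updated loss and the normalising constant.

**Lemma 1.** *Let $B>0$ and $p\in(0,1)$, and put $\kappa=e^{-B}$, $\alpha=1-\kappa$, $M=1-\alpha p$ and $q=\phi_B(p)$. Given a distribution $\rho$ and functions $h\in[0,1]$ and $k\in[\kappa,1]$, define*
$$u=\frac{\rho[hk]}{\rho[k]}-q,\qquad v=\frac{\rho[k]}{M},\qquad s=u-\frac{\kappa}{M^2}(\rho[h]-p).$$
*Then $s\ge0$, and*
$$|u|\le\sqrt{s/\alpha},\qquad|\ln v|\le\frac{5B}{4q(1-q)}\sqrt{s/\alpha}.$$

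*Proof.* Put $b=q+u$ and $\sigma=\kappa/M$. Then $\sigma=q/p=\kappa+\alpha q$, so $\max\{\kappa,q\}\le\sigma\le1$. The range of $k$ gives $\kappa\rho[h]\le bvM$ and $1-\rho[h]\ge(1-b)vM$. Substituting each of these in the definition of $s$, and using $\kappa p=qM$ and $1-p=(1-q)M$, we get
$$\kappa s\ge-\alpha qu+\sigma b(1-v),\qquad s\ge\alpha(1-q)u+\sigma(1-b)(v-1).\tag{3}$$
Adding them with weights $1-b$ and $b$ gives $(\kappa(1-b)+b)s\ge\alpha u^2$. Hence $s\ge\alpha u^2$.

Let $y=1-e^{-|\ln v|}$. Since $\rho[k]$ and $M$ lie in $[\kappa,1]$, we have $y\le\alpha$. If $v\le1$, then $y=1-v$, and the first part of Eq. (3) gives
$$\sigma qy\le\kappa s+u(\alpha q-\sigma y)\le\sigma(s+\alpha|u|).$$
If $v>1$, then $y\le v-1$, and the second part gives
$$\sigma(1-q)y\le s+u(\sigma y-\alpha(1-q))\le s+\alpha|u|.$$
In both cases
$$q(1-q)y\le\min\{\alpha/4,\ s+\sqrt{\alpha s}\}\le\tfrac54\sqrt{\alpha s},$$
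where the last step follows by separating $s\le\alpha/16$ from $s>\alpha/16$. Finally, $|\ln v|=-\ln(1-y)\le By/\alpha$ by convexity. □

The second lemma turns an inequality about one update into an exponential moment bound. It borrows three ideas: averaging over a small perturbation of a Gibbs measure, as in spin glass theory [18], the weight used with the van Trees inequality [19], and a differential inequality for the moment generating function, as in Stein's method [20].

For $\epsilon>0$, let $w(\lambda)=\frac2\epsilon\sin^2(\pi\lambda/\epsilon)$ on $[0,\epsilon]$. This is a probability density with mean $\epsilon/2$, and
$$\int w'=0,\qquad\int|w'|=\frac4\epsilon,\qquad\int\frac{w'^2}{w}=\frac{4\pi^2}{\epsilon^2}.$$
Thus, if a function $y$ takes values in an interval of length $D$,
$$\Big|\int w'y\Big|\le\frac{2D}{\epsilon},\qquad\Big|\int w'y\Big|\le\frac{2\pi}{\epsilon}\Big(\int wy^2\Big)^{1/2}.\tag{4}$$

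Fix a rule of range $\beta$ and a score $g:\mathcal F\times\mathcal Z\to[-1,1]$. Put $T_S(f)=\sum_{z\in S}g(f,z)$ and $Q_{S,\lambda}\propto e^{\lambda T_S}Q_S$. For a sample $S$ and a point $z$, with $k=k_{S,z}$ and $g=g(\cdot,z)$, define
$$A_\lambda=Q_{S,\lambda}[ke^{\lambda g}],\qquad m_\lambda=\frac{Q_{S,\lambda}[gke^{\lambda g}]}{A_\lambda},$$
$$m=\int w\,m_\lambda\,d\lambda,\qquad R=-\int w'\ln A_\lambda\,d\lambda.$$

**Lemma 2.** *Let $0<\theta\le\epsilon/2$. If $\int me^{tR}\,d\mu(z)\le\eta$ for every $S$ and every $t\in[0,\theta]$, then*
$$\mathbb E\,Q_{\mathcal D_n}\big[e^{\theta T_{\mathcal D_n}}\big]\le e\sqrt n\,e^{n\theta\eta}.$$

*Proof.* Let $F_S(\lambda)=\ln Q_S[e^{\lambda T_S}]$ and
$$W(S)=\int wF_S'=\sum_{z\in S}\int w\,Q_{S,\lambda}[g(\cdot,z)]\,d\lambda.$$
Since $w\le1/\theta$, the law with density $w$ stochastically dominates the uniform law on $[0,\theta]$. As $F_S'$ is nondecreasing and $F_S(0)=0$, it follows that $F_S(\theta)\le\theta W(S)$.

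We have $F_{S+z}(\lambda)-F_S(\lambda)=\ln A_\lambda-\ln A_0$, so integration by parts gives $W(S+z)=W(S)+R$. Moreover, the term of $W(S+z)$ that corresponds to the new point $z$ equals $m$.

Now let $S$ consist of $N$ independent draws from $\mu$, where $N$ is Poisson with mean $n$. Mecke's identity [21] states that
$$\mathbb E\sum_{z\in S}\Psi(S,z)=n\,\mathbb E\int\Psi(S+z,z)\,d\mu(z)$$
whenever either side converges absolutely. Since $|W|\le N$, the function $\psi(t)=\mathbb Ee^{tW(S)}$ is finite and differentiable. For $t\in[0,\theta]$,
$$\psi'(t)=\mathbb E[We^{tW}]=n\,\mathbb E\Big[e^{tW(S)}\int me^{tR}\,d\mu\Big]\le n\eta\,\psi(t).$$
Thus $\mathbb Ee^{F_S(\theta)}\le\psi(\theta)\le e^{n\theta\eta}$. The claim follows by conditioning on $N=n$, an event of probability at least $1/(e\sqrt n)$. □

*Proof of Theorem 3.* **Step 1.** Suppose first that $L^h(f)\ge p$ for all $f$, with $p\in(0,1)$. Fix $\epsilon>0$, and set $B=\beta+\epsilon$, $q=\phi_B(p)$ and $g=q-h$. We claim that Lemma 2 applies with $\eta=0$ whenever
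$$0<\theta\le\frac{\epsilon q(1-q)}{9(1+B)}.\tag{5}$$

Fix $S$ and $z$. For each $\lambda\in[0,\epsilon]$, apply Lemma 1 to $\rho=Q_{S,\lambda}$, the loss $h(\cdot,z)$ and the function $ke^{-\lambda h}\in[e^{-B},1]$. Call the resulting quantities $u_\lambda,v_\lambda,s_\lambda$, and put $\bar s=\int ws_\lambda$.

Then $m_\lambda=-u_\lambda$ and $A_\lambda=e^{\lambda q}Mv_\lambda$. Consequently $R=q+R_0$, where $R_0=-\int w'\ln v_\lambda$. Lemma 1 and Eq. (4) give
$$|m|\le\sqrt{\bar s/\alpha},\qquad|R_0|\le\frac{5\pi B}{2\epsilon q(1-q)}\sqrt{\bar s/\alpha},\qquad|R_0|\le\frac{2B}\epsilon.$$
For $t\in[0,\theta]$, the last bound gives $|tR_0|\le1/18$, and so $|e^{tR_0}-1|\le1.03\,|tR_0|$. Since $B/\alpha\le1+B$, the first two bounds give
$$|m(e^{tR_0}-1)|\le1.03\cdot\frac{5\pi}{18}\,\bar s\le\bar s.$$
The slack therefore absorbs the effect of the exponential factor:
$$e^{-tq}\,me^{tR}\le m+\bar s=\frac{\kappa}{M^2}\int w\,\big(p-Q_{S,\lambda}[h(\cdot,z)]\big)\,d\lambda.$$
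The integral of the right-hand side over $z$ is nonpositive, because $Q_{S,\lambda}[L^h]\ge p$. This proves the claim.

**Step 2.** For a general $\mathcal F$, fix an integer $J\ge5$. For $j=1,\dots,J-2$, let
$$\mathcal F_j=\Big\{f:\ \tfrac{j+1}J<\phi_\beta(L^h(f))\le\tfrac{j+2}J\Big\}.$$
We apply Step 1 to the rule conditioned on $\mathcal F_j$, ignoring null classes. Choose $p$ and $\epsilon$ by
$$\phi_\beta(p)=\frac{j+1}{J},\qquad\epsilon=\ln\Big(1+\frac1j\Big)+\ln\Big(1+\frac1{J-j-1}\Big).$$
Then $q=j/J$ and $\epsilon\le\ln(8/3)<1$. The two logarithms are at least $(\ln2)/j$ and $1/(J-j)$ respectively, so $\epsilon q(1-q)\ge(\ln2)/J$. Hence $\theta=1/[13(2+\beta)J]$ satisfies Eq. (5) for every $j$.

Write $\Delta(f)=\phi_\beta(L^h(f))-\widehat L^h(f)$. On $\mathcal F_j$ we have $n(\Delta-2/J)\le T_{\mathcal D_n}$, and outside these classes $\Delta\le2/J$. Summing the conclusions of Lemma 2,
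$$\mathbb E\,Q\big[e^{n\theta(\Delta-2/J)}\big]\le1+(J-2)e\sqrt n\le eJ\sqrt n.\tag{6}$$

**Step 3.** Let $r=\sqrt{(2+\beta)\ln(n/\delta)/n}$. We may assume $11r<1$, since otherwise Eq. (2) is trivial. Take $J=\lceil0.4/r\rceil$. Then $J\ge5$, $Jr\in[0.4,0.5]$ and $eJ\le\sqrt n$.

By Eq. (6) and Markov's inequality, with probability at least $1-\delta$ over $\mathcal D_n$ and $f\sim Q$,
$$\Delta(f)\le\frac2J+13Jr^2\le11r.$$
Applying Jensen's inequality in Eq. (6) before Markov's gives the same bound for $Q[\Delta]$. Eq. (2) follows from the convexity of $\phi_\beta$. □

As in [1], a union bound allows the temperature of the Boltzmann posterior to be tuned on the data. For an integer $i$ and $\gamma\in[i,i+1)$, the posterior at $\gamma$ has density at most $e$ with respect to the posterior at $i$, and $\phi_{\gamma/n}\le\phi_{i/n}$. Using Eq. (6) with failure probability $\delta/[(i+1)(i+2)]$ for each $i$, we find that Eq. (2) holds for all $\gamma\ge0$ simultaneously, with $\ln(en(\gamma+2)^2/\delta)$ in place of $\ln(n/\delta)$.

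## 4 Characterising the Achievable Risks

Theorem 3 uses only the empirical value of $h$. In practice we also observe the training loss, and we know how the losses are related. We now determine all that this information implies.

Let $\mathbf h=(h_1,\dots,h_d)$ be a vector of losses, which may include $\ell$. Let $\Sigma\subseteq[0,1]^{1+d}$ be a compact set containing all the values of $(\ell,\mathbf h)$. For example, if all the losses are continuous functions of the margin, $\Sigma$ is a curve. Define
$$\mathcal C_\beta(\Sigma)=\operatorname{conv}\left\{\left(\frac{\rho[\mathbf he^{-\beta\ell}]}{\rho[e^{-\beta\ell}]},\ \rho[\mathbf h]\right):\ \rho\text{ a distribution on }\Sigma\right\}.$$
This is a compact convex subset of $[0,1]^{2d}$. The next two theorems show that it is the set of achievable pairs of empirical and true risks.

**Theorem 4.** *Let $Q$ be the Boltzmann posterior, and set*
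$$\Lambda=(2d+2)\ln(5dn)+\ln\frac1\delta,\qquad\epsilon_d=4\Big(\frac{\beta\Lambda}n\Big)^{1/3}+8\Big(\frac\Lambda n\Big)^{1/2}.$$
*With probability at least $1-\delta$, the vector $(\widehat L^{\mathbf h}(G_Q),L^{\mathbf h}(G_Q))$ is within $\epsilon_d$ of $\mathcal C_\beta(\Sigma)$ in the maximum norm. The same holds for a single draw $f\sim Q$.*

*Proof.* Write $\epsilon=\epsilon_d$ and $\mathcal C=\mathcal C_\beta(\Sigma)$. We may assume $\epsilon\le1$. Put $\mathbf x(f)=(\widehat L^{\mathbf h}(f),L^{\mathbf h}(f))$. By the minimax theorem,
$$\operatorname{dist}(\mathbf x,\mathcal C)=\max_{\|\mathbf a\|_1\le1}E_{\mathbf a}(\mathbf x),\qquad E_{\mathbf a}(\mathbf x)=\min_{\mathbf c\in\mathcal C}\mathbf a\cdot(\mathbf x-\mathbf c).$$
The map $\mathbf a\mapsto E_{\mathbf a}(\mathbf x)$ is 1-Lipschitz for $\|\cdot\|_1$. We round the coordinates of $\mathbf a$ towards zero to multiples of $1/(2dn)$. This leaves at most $(4dn+1)^{2d}$ directions and loses at most $1/n$.

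Fix such a direction $\mathbf a=(\mathbf a_1,\mathbf a_2)$, and let $c=\max_{\mathbf c\in\mathcal C}\mathbf a\cdot\mathbf c$. Cut the interval $\{\mathbf a_2\cdot\mathbf y:\mathbf y\in[0,1]^d\}$ into at most $n$ pieces of length at most $1/n$. Condition the rule on the event that $\mathbf a_2\cdot L^{\mathbf h}(f)$ lies in one piece, with left endpoint $\tau$, and use the score
$$g=\mathbf a_1\cdot\mathbf h+\tau-c.$$
Each value of $g$ is the product of $\mathbf a$ with a difference of two points of the unit cube, so $|g|\le1$. Also, $g$ ranges over an interval of length at most 1. On the conditioning event, $nE_{\mathbf a}(\mathbf x(f))\le T_{\mathcal D_n}(f)+1$.

We check the hypothesis of Lemma 2. Let $\rho=Q_{S,\lambda}$. Under an exponential tilt by $g$, the derivative of the mean of $g$ is a variance, which is at most $1/4$. Together with the definition of $\mathcal C$, this gives
$$m_\lambda\le\frac{\rho[gk]}{\rho[k]}+\frac\lambda4\le\tau-\rho[\mathbf a_2\cdot\mathbf h(\cdot,z)]+\frac\lambda4.$$
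Since $\mathbf a_2\cdot L^{\mathbf h}\ge\tau$, integration over $z$ and $\lambda$ yields $\int m\,d\mu\le\epsilon/8$.

Next, $\ln A_\lambda\in[-\beta-\epsilon,\epsilon]$, so Eq. (4) gives $|R|\le2(\beta+2\epsilon)/\epsilon$. Take $\theta=\epsilon^2/[8(\beta+2\epsilon)]$, which is at most $\epsilon/2$. For $t\in[0,\theta]$ we have $|tR|\le\epsilon/4$, and hence
$$\int me^{tR}d\mu\le\frac\epsilon8+e^{\epsilon/4}-1\le\frac\epsilon2.$$

Summing the conclusions of Lemma 2 over directions and pieces,
$$\mathbb E\,Q\Big[e^{n\theta(\operatorname{dist}(\mathbf x(f),\mathcal C)-2/n-\epsilon/2)}\Big]\le(4dn+1)^{2d}\,e\,n^{3/2}\le(5dn)^{2d+2}.$$
By Markov's inequality, with probability at least $1-\delta$ the distance is at most
$$\frac2n+\frac\epsilon2+\frac{8\beta\Lambda}{n\epsilon^2}+\frac{16\Lambda}{n\epsilon}\le\frac\epsilon8+\frac\epsilon2+\frac\epsilon8+\frac\epsilon4=\epsilon.$$
The distance to $\mathcal C$ is convex, so applying Jensen's inequality first gives the statement for the GC. □

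**Theorem 5.** *For every $(\mathbf q,\mathbf p)\in\mathcal C_\beta(\Sigma)$, every $n$ and every $\delta\in(0,1)$, there is a finite learning problem with losses in $\Sigma$ such that, with probability at least $1-\delta$,*
$$\|L^{\mathbf h}(G_Q)-\mathbf p\|_\infty\le\frac1n,\qquad\|\widehat L^{\mathbf h}(G_Q)-\mathbf q\|_\infty\le\sqrt{\frac{\ln(4d/\delta)}{2n}}.$$

*Proof.* By Carathéodory's theorem, $(\mathbf q,\mathbf p)$ is a finite mixture, with weights $\omega_j$, of points generated by finitely supported distributions $\rho_j$. Fix an integer $K\ge n^2/\delta$. Let $\mathcal Z$ consist of the pairs $z=(j,i)$ with $1\le i\le K$, and let $\mu(j,i)=\omega_j/K$.

A function $f$ assigns a point of $\operatorname{supp}\rho_j$ to each $z=(j,i)$, and we set $(\ell,\mathbf h)(f,z)=f(z)$. Under $P_0$ these values are independent, with laws $\rho_j$.

With probability at least $1-\delta/2$ the samples are distinct. The posterior then tilts the law of $f(z)$ by $e^{-\beta\ell}$ at each sample point, and leaves the other coordinates unchanged. The sample has $\mu$-mass at most $n/K\le1/n$, which proves the first inequality.

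On the same event, $\widehat L^{\mathbf h}(G_Q)$ is the average, over the sampled indices $j$, of the vectors $\rho_j[\mathbf he^{-\beta\ell}]/\rho_j[e^{-\beta\ell}]$. Without conditioning on that event, these vectors are i.i.d. with mean $\mathbf q$. Hoeffding's inequality [22] gives the second inequality, except with probability $\delta/2$. □

In particular, take $h=\ell\in\{0,1\}$ and a single Bernoulli distribution $\rho$ with mean $p$. When the samples are distinct, $\widehat L^h(G_Q)=\phi_\beta(p)$, so $\phi_\beta$ in Theorem 3 cannot be increased at any point. The number of training errors of a draw is then binomial with parameters $n$ and $\phi_\beta(p)$. For bounded $\beta$, the remainder in the single draw bound is therefore optimal up to a factor of order $\sqrt{\ln n}$.

For one assessment loss, the characterisation gives an explicit bound. Let $\beta>0$ and $\tilde\ell=(e^{\beta\ell}-1)/(e^\beta-1)$, which equals $\ell$ when $\ell$ is binary. We measure the agreement of the two losses on the sample by
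$$U=\widehat L^{\,h\tilde\ell}(G_Q),\qquad V=\widehat L^{\,(1-h)(1-\tilde\ell)}(G_Q),$$
and define
$$\Gamma(x,y)=\frac{(e^\beta-1)xy}{e^\beta x+y},\qquad\Gamma(0,0)=0.$$

**Theorem 6.** *With probability at least $1-\delta$,*
$$L^h(G_Q)-\widehat L^h(G_Q)\le\Gamma(U+\epsilon_3,V+\epsilon_3)+2\epsilon_3.$$
*For all values $0\le U\le\widehat L^h$ and $0\le V\le1-\widehat L^h$, the gap $\Gamma(U,V)$ is attained, in the sense of Theorem 5, by two binary losses.*

*Proof.* We apply Theorem 4 to $\mathbf h=(h,\ h\tilde\ell,\ (1-h)(1-\tilde\ell))$. Consider a generating point of $\mathcal C_\beta(\Sigma)$, and let $\nu\propto e^{-\beta\ell}\rho$. Let $x,y,x',y'$ be the $\nu$-means of $h\tilde\ell$, $(1-h)(1-\tilde\ell)$, $h(1-\tilde\ell)$ and $(1-h)\tilde\ell$. They sum to 1.

Since $\rho\propto(1+(e^\beta-1)\tilde\ell)\nu$, and the $\nu$-covariance of $h$ and $\tilde\ell$ is $xy-x'y'$,
$$\rho[h]-\nu[h]=\frac{(e^\beta-1)(xy-x'y')}{1+(e^\beta-1)(x+y')}\le\Gamma(x,y).$$
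The function $\Gamma$ is a multiple of a weighted harmonic mean, so it is concave and nondecreasing. Concavity extends the inequality to all of $\mathcal C_\beta(\Sigma)$, and monotonicity then gives the bound.

For attainment, mix three generating points:

1. With weight $U+V$, take $\nu$ supported on $(\ell,h)=(1,1)$ and $(0,0)$, with masses in the ratio $U:V$.
2. With weight $\widehat L^h-U$, take the point mass at $(\ell,h)=(0,1)$.
3. With weight $1-\widehat L^h-V$, take the point mass at $(\ell,h)=(1,0)$.

The first contributes the gap $\Gamma(U,V)$, and the other two contribute none. □

## 5 Discussion

We always have $U\le\widehat L^h$ and $V\le1-\widehat L^h$, and $\Gamma(q,1-q)=\phi_\beta^{-1}(q)-q$ is the gap allowed by Theorem 3. Both inequalities are equalities only when the two losses are binary and agree on the sample, almost surely under $Q$. For $0<\widehat L^h<1$, any disagreement strictly reduces the largest possible gap, to first order. This reverses the order of the two bounds in Theorem 1.

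A change of loss does have an effect in the other direction. For $d=1$ and unrelated losses, the achievable pairs $(q,p)$ of empirical and true risk are those with $\phi_\beta(p)\le q\le\phi_{-\beta}(p)$. For $h=\ell$ they are those with $\phi_\beta(p)\le q\le p$. Thus the only new possibility is that the empirical risk overestimates the true one.

Table 1 compares the limits of the bounds. The last column cannot be improved without further information, by Theorem 5.

| $\widehat L^h(G_Q)$ | Theorem 1, any $h$ | Theorem 1, $h=\ell$ | Privacy limit, Eq. (1) | Theorem 3, any $h$ |
|---|---|---|---|---|
| 0.05 | 0.503 | 0.434 | 0.136 | 0.125 |
| 0.20 | 0.685 | 0.673 | 0.544 | 0.405 |

Table 1: Upper bounds on $L^h(G_Q)$ for $\gamma=n$, as $n\to\infty$.

For bounded $\beta$ and fixed $d$ and $\delta$, our remainders are $o(\beta)$ as soon as $\gamma\gg\sqrt{n\ln n}$. We have not optimised their constants, and the earlier bounds can be numerically better for moderate $n$, small $\gamma$ or very small risks. We leave open whether the remainder in Theorem 3 can be made to shrink with the risk, and whether the exponent $1/3$ in Theorem 4 can be raised to $1/2$.
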